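# The efficiency bound for a matrix exposure with proportionally many balancing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a $p\times q$ exposure and $d$ covariate functions, weighting must remove $K=pqd$ associations, and $K$ is easily as large as the sample size $n$. We determine exactly what this costs when the outcome is bounded but otherwise unrestricted. Under overlap, with $pq$ and $d$ growing and $K=O(n)$, the local minimax variance is the classical efficiency bound with an extra factor $e^{\kappa(X)}$ inside the expectation. Here $\kappa$ is a rescaled leverage with mean $K/n$, so for constant leverage the bound is multiplied by $e^{K/n}$. The lower bound applies to all estimators, both for normal exposures and for exposures whose entries follow any exponential family on a bounded interval. In the normal case it is attained by closed-form nonnegative weights. In the other case it is attained when $d\le n^{1/6}$. No sparsity is assumed, and the covariate distribution is unknown.

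**Keywords**: causal inference, matrix treatment, stabilized weights, efficiency bound, proportional asymptotics.

## 1 Introduction

An exposure is often a table, such as hours of activity by age and by type of activity. Chen and Zhou (2023) estimated its causal effect by weighting, with one balancing condition for each product of an exposure entry and a covariate function. They identified the number $K$ of conditions as the main obstacle, and their simulations include $K$ on both sides of $n$. Their theory rests on consistent estimation of the weights, which is not available at that scale without sparsity. How accurately can any method estimate the effect when $K$ is comparable to $n$?

In fixed dimension the answer is the semiparametric efficiency bound of Hahn (1998), extended to general treatments by Ai et al. (2021). If the outcome is unrestricted, some model for the treatment is necessary (Robins and Ritov, 1997). For a binary treatment and an unrestricted outcome, Wang and Shah (2020) obtained root-$n$ inference under a sparse logistic model. Su et al. (2023) did so without sparsity for up to about $n^{2/3}$ parameters. Kramer et al. (2026) obtained rates for high-dimensional treatments with sparse effects.

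When the number of parameters is proportional to $n$, Yadlowsky (2022) and Jiang et al. (2025) showed that particular estimators exceed the classical variance. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) constructed estimators for this regime. These works use linear or generalized linear outcome models. They do not determine how much variance inflation is unavoidable.

This paper makes three contributions. First, we show that the classical bound $\mathbb E[g^2w^2\sigma^2]$ must be replaced by
$$
V_n=\mathbb E\big[g(T)^2\,w(T,X)^2\,\sigma^2(T,X)\,e^{\kappa(X)}\big],\qquad \mathbb E\kappa(X)=K/n. \tag{1}
$$
Here $g$ specifies the causal contrast, $w$ is the stabilized weight and $\sigma^2$ is the conditional variance of the outcome. To our knowledge, this is the first exact efficiency bound with an unrestricted outcome in this regime. Second, for normal exposures with unknown covariance, we give closed-form weights that attain (1), together with confidence intervals. Third, we show that the same formula governs binary, bounded count and bounded continuous entries.

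Section 2 sets out the model, Section 3 constructs the weights, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Preliminary

### 2.1 Notation and assumptions

We observe independent copies $(T_i,X_i,Y_i)$, $i\le n$, from a law $P$ that may depend on $n$. The matrix $T$ is identified with a vector of length $m=pq$. Let $v(X)\in\mathbb R^d$ be known basis functions with nonsingular $M=\mathbb E\,v(X)v(X)^\top$. Put $v_i=v(X_i)$ and
$$
K=md,\qquad \kappa(x)=\frac mn\,v(x)^\top M^{-1}v(x).
$$
The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The conditional mean and variance of $Y$ are $\mu(t,x)$ and $\sigma^2(t,x)$. The stabilized weight is $w(t,x)=f(t)/f(t\mid x)$.

**Assumption 1 (Identification).** The potential outcomes satisfy $Y=Y(T)$, $Y(t)\perp T\mid X$ and $|Y(t)|\le1$.

**Assumption 2 (Treatment model).** One of the following holds for an unknown $m\times d$ matrix $\Theta$.

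- **(N)** $T\mid X\sim N(\Theta v(X),\Sigma)$, with $\Sigma$ unknown and positive definite. Put $\eta(x)=\Sigma^{-1/2}\Theta v(x)$.
- **(E)** Given $X$, the entries of $T$ are independent with densities $\exp\{t\eta_j(X)-A(\eta_j(X))\}$, where $\eta(x)=\Theta v(x)$. The base measure is a known nondegenerate law on $[0,1]$, and $A$ is its cumulant generating function.

Model (N) is the multivariate form of the usual generalized propensity score model (Hirano and Imbens, 2004), and Chen and Zhou use it in their simulations. In both models, $T$ and $X$ interact through exactly the $K$ products $T_jv_l(X)$ that are to be balanced.

### 2.2 The causal parameter

The causal effect function is $\mathbb EY(t)=\mathbb E\mu(t,X)$. For a known function $g$ with $|g|\le1$, consider
$$
\psi=\int g(t)\,\mathbb EY(t)\,dP_T(t),\qquad \psi_n=\frac1{n^2}\sum_{i,k}g(T_k)\mu(T_k,X_i).
$$
The least squares coefficients of $\mathbb EY(t)$ on a bounded basis, such as splines in the entries of $t$, are linear combinations of such parameters.

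We work with $\psi_n$, the analogue of the conditional average treatment effect in the sample. Its classical bound is $V_n^0=\mathbb E[g^2w^2\sigma^2]$. Changing one observation moves $\psi_n$ by at most $4\|\mu\|_\infty/n$, and $|\mathbb E\psi_n-\psi|\le2\|\mu\|_\infty/n$. The bounded differences inequality for the variance therefore gives, for every $K$,
$$
n\,\mathbb E(\psi_n-\psi)^2\le 8\|\mu\|_\infty^2. \tag{2}
$$

## 3 Methodology

### 3.1 Construction of the weights

Since $w$ cannot be estimated consistently, we seek weights that balance every bounded function of $(T,X)$ in expectation.

Under (N), we condition on the sufficient statistic. This idea is due to Rosenbaum (1984, 1987) for binary treatments. The densities below are unbiased estimators of a normal density, as in Ghurye and Olkin (1969).

**Algorithm 1.** Conditional weights for model (N).

1. Regress $T_i$ on $v_i$ by least squares. Obtain the fitted values $\hat T_i$, the hat matrix $H=(h_{ik})$, the leverages $h_i=h_{ii}$, and $W=\sum_i(T_i-\hat T_i)(T_i-\hat T_i)^\top$. Put $\nu=n-d$.
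2. With $c_{\nu,m}$ a normalizing constant, define
$$
p_i(t)=\frac{c_{\nu,m}}{(\det W)^{1/2}(1-h_i)^{m/2}}\left(1-\frac{(t-\hat T_i)^\top W^{-1}(t-\hat T_i)}{1-h_i}\right)_+^{(\nu-m-2)/2},\qquad \bar p=\frac1n\sum_kp_k .
$$
3. Output $\hat w_i=\min\{n,\ \bar p(T_i)/p_i(T_i)\}$. If these quantities are undefined, output $\hat w_i=1$.

Under (E), the sufficient statistic may determine the whole sample. We instead debias the likelihood ratio one entry at a time, using a version of the generalized jackknife (Schucany et al., 1971). Let
$$
R(t,\eta,\eta')=\exp\{t(\eta'-\eta)-A(\eta')+A(\eta)\}.
$$

**Algorithm 2.** Extrapolated weights for model (E).

Split the sample into $J\ge2$ folds of nearly equal size. For each fold $I$:

1. For each entry $j$ and each $l=1,\dots,15$, retain every unit outside $I$ independently with probability $1/l$. Fit row $j$ of $\Theta$ by maximum likelihood, using zero if there is no unique maximizer. Truncate the fitted function $\hat\eta_j$ at $\pm\log n$.
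2. Let $R_j^{(l)}(t,x,x')$ be the expectation of $R(t,\hat\eta_j(x),\hat\eta_j(x'))$ over the random retention. Put $\hat R_j=\sum_{l=1}^{15}(-1)^{l-1}\binom{15}{l}R_j^{(l)}$.
3. For $i\in I$, output $\hat w_i=n^{-1}\sum_{k=1}^n\prod_{j=1}^m\hat R_j(T_{ij},X_i,X_k)$, truncated at $\pm n$.

### 3.2 Causal effect estimation

Let $\tilde\mu$ be a working regression with $|\tilde\mu|\le1$. It may be misspecified or zero. It may also be fitted on an independent sample, on which we then condition. Define
$$
\hat\psi=\frac1{n^2}\sum_{i,k}g(T_k)\tilde\mu(T_k,X_i)+\frac1n\sum_i\hat w_i\,g(T_i)\{Y_i-\tilde\mu(T_i,X_i)\}. \tag{3}
$$

## 4 Theoretical properties

We first analyze the two estimators and then show that they cannot be improved. Let $L$ be a fixed constant.

**Assumption 3 (Leverage and overlap).** For all $x,x'$ in a set of probability one, $v(x)^\top M^{-1}v(x)\le Ld$ and $|\eta(x)-\eta(x')|\le L$. Under (E), also $\max_j|\eta_j(x)|\le L$.

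**Assumption 4 (Dimensions).** $d\to\infty$, $m/\log n\to\infty$ and $K\le Ln$.

The first part of Assumption 3 is the usual condition on a sieve basis. The second keeps the moments of $w$ bounded, so the inflation in (1) is not caused by poor overlap. Assumption 4 allows $K$ to be any fixed multiple of $n$. All remainders below are uniform over $P$, $g$ and $\tilde\mu$, for given $L$, $J$ and base measure.

**Theorem 1.** *Under Assumptions 1–4 and model (N), the weights of Algorithm 1 have the following properties.*

(i) *There is a standard normal $Z$, independent of $(T_1,X_1)$, such that*
$$
\hat w_1=w(T_1,X_1)\exp\big\{\sqrt{\kappa(X_1)}\,Z-\kappa(X_1)/2\big\}+o_p(1).
$$

(ii) $n\,\mathbb E(\hat\psi-\psi_n)^2\le\mathbb E[g^2w^2e^{\kappa}(Y-\tilde\mu)^2]+o(1)$.

(iii) *Suppose $\mathbb E(\tilde\mu-\mu)^2\to0$ and $\liminf V_n>0$. Let $\hat V=n^{-1}\sum_i\hat w_i^2g(T_i)^2\{Y_i-\tilde\mu(T_i,X_i)\}^2$. Then $\hat V-V_n\to_p0$ and $\sqrt{n/\hat V}\,(\hat\psi-\psi_n)\to_dN(0,1)$.*

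**Theorem 2.** *Under Assumptions 1–4 and model (E), if $d\le n^{1/6}$, the weights of Algorithm 2 satisfy*
$$
n\,\mathbb E(\hat\psi-\psi_n)^2\le\mathbb E\big[g^2w^2\sigma^2e^{\kappa J/(J-1)}\big]+C_J\|\tilde\mu-\mu\|_\infty^2+o(1).
$$

For $0<\delta<1$, let $\mathcal N_\delta(P)$ consist of the laws $P'$ in the same treatment model, with the same $\Sigma$ under (N), such that:

- the covariate law is $P_X$ conditioned on a set of probability at least $1-n^{-2}$;
- on that set, $|\eta_{P'}(x)-\eta_P(x)|\le\delta$;
- the conditional law of $Y$ has density in $[1-\delta,1+\delta]$ relative to that under $P$.

The estimation error of $\eta(x)$ is of order $\sqrt{K/n}$. Thus, when $K\asymp n$, a small $\delta$ makes this neighbourhood narrower than the statistical uncertainty. With the infimum taken over all estimators, define
$$
\mathcal R_n(\delta)=\inf_{\check\psi}\ \sup_{P'\in\mathcal N_\delta(P)}n\,\mathbb E_{P'}\{\check\psi-\psi_n(P')\}^2 .
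$$

**Theorem 3 (Efficiency bound).** *Under Assumptions 1–4, in either model and for every $\delta\in(0,1)$,*
$$
\liminf_{n\to\infty}\{\mathcal R_n(\delta)-V_n\}\ge0 .
$$
*Under (N), and under (E) with $d\le n^{1/6}$,*
$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}|\mathcal R_n(\delta)-V_n|=0 .
$$

If the leverage is constant, as with equally likely strata or independent random signs, then $V_n=e^{K/n}V_n^0$. By (2), Theorem 3 holds unchanged for the population parameter $\psi$ when $\mu=0$ under $P$. In general, the square roots of the two normalized minimax risks differ by at most $\sqrt8$, whatever the value of $K$.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $g^2\sigma^2$ is bounded away from zero.*

(i) *Under Assumption 4, $V_n-V_n^0\to0$ if and only if $K=o(n)$.*

(ii) *If $d\to\infty$, $d\log n=o(n)$ and $K/n\to\infty$, then $\mathcal R_n(\delta)\to\infty$ for every $\delta$. Hence no estimator has uniform mean squared error of order $1/n$.*

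Theorems 1, 2 and 3 are proved in Appendices A.1, A.2 and A.3. Corollary 1 is proved in Appendix A.4.

## 5 Conclusion and discussion

For a matrix exposure with constant leverage, every additional $n$ balancing conditions multiply the best attainable variance by $e$. This cost applies to exact balancing, to Euclidean balancing with any threshold, and to procedures that use the outcome. It can be avoided only through further assumptions, such as sparsity or an outcome model. At the same time, root-$n$ inference does not require consistent weights: by Theorem 1(i), efficient weights differ from the true ones by a lognormal factor that does not vanish when $K\asymp n$.

The results have three limits. The upper bounds require a correct treatment model, although the lower bound applies to every larger model. Assumption 3 bounds the total confounding over all entries. Finally, under (E), attainment for $d>n^{1/6}$ remains open, and Algorithm 2 is a theoretical construction.

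## Appendix

Each proof applies to an arbitrary sequence of admissible laws and functions, which gives uniformity. By invariance we take $M=I$ and, under (N), $\Sigma=I$. Both models are then product exponential families with bounded $A''$ and $A'''$, where $A(\eta)=\eta^2/2$ under (N). We have
$$
|v(x)|^2\le Ld,\qquad \kappa\le L^2,\qquad m/n\le L/d\to0,\qquad d/n\le L/m .
$$

A probability is called *negligible* if it is smaller than every power of $1/n$. Since $n/d\gg\log n$, the matrix Chernoff inequality (Tropp, 2015) shows that $\hat M=n^{-1}\sum_iv_iv_i^\top$ satisfies $\|\hat M-I\|=o(1)$ outside a negligible event. The same holds within each fold.

For fixed $r$, Taylor's formula for $A$ gives
$$
\log\mathbb E\big[\{f(T\mid x')/f(T\mid x)\}^r\mid X=x\big]\le C_r|\eta(x')-\eta(x)|^2 .
$$
So these ratios, and by Jensen's inequality $w$ itself, have bounded moments of every order.

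With $F=g(\mu-\tilde\mu)$, the error of (3) is the sum of two orthogonal terms:
$$
\hat\psi-\psi_n=\frac1n\sum_i\hat w_ig(T_i)\{Y_i-\mu(T_i,X_i)\}+\mathcal E,\qquad
\mathcal E=\frac1n\sum_i\hat w_iF(T_i,X_i)-\frac1{n^2}\sum_{i,k}F(T_k,X_i). \tag{4}
$$
The first has second moment $n^{-2}\sum_i\mathbb E[\hat w_i^2(g^2\sigma^2)(T_i,X_i)]$.

### A.1. Proof of Theorem 1

Write $E_i=T_i-\Theta v_i$ and $\xi_i=\hat T_i-\Theta v_i=\sum_lh_{il}E_l$. Let $\mathcal S$ consist of the covariates, the fitted values and $W$.

Given the covariates, $|\xi_i|^2\sim h_i\chi^2_m$ and $W$ is Wishart with $\nu$ degrees of freedom. Also $\mathbb P(\chi_m^2>2m)\le e^{-m/8}$. Hence, outside a negligible $\mathcal S$-measurable event,
$$
\max_ih_i\le C/m,\qquad\max_{i,k}|\hat T_i-\hat T_k|\le C,\qquad\|W/\nu-I\|=o(1). \tag{5}
$$
Since $\hat w_i\le n$, that event can be ignored.

**Step 1: the conditional law.** Write $I-H=UU^\top$, where $U$ has $\nu$ orthonormal columns. Let $\mathbf E$ have rows $E_i^\top$. Then $U^\top\mathbf E$ is a standard Gaussian matrix independent of the fitted values. The orthonormal factor in its polar decomposition is uniform and independent of $W$. Thus, given $\mathcal S$,
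$$
T_i=\hat T_i+\sqrt{1-h_i}\;W^{1/2}(Ou_i)_{1:m}, \tag{6}
$$
where $O$ is a Haar orthogonal $\nu\times\nu$ matrix and $u_i$ is the normalized $i$th row of $U$. In particular, $p_i$ is the density of $T_i$ given $\mathcal S$.

**Step 2: density ratios.** For given $i,k$, put
$$
z=\frac{W^{-1/2}(t-\hat T_k)}{\sqrt{1-h_k}},\qquad\beta=W^{-1/2}(\hat T_k-\hat T_i),\qquad\mathcal B_k=\{t:|z|^2\le2m/\nu\}.
$$
By (5), $\nu|\beta|^2\le C$. Expanding the logarithms gives, uniformly on $\mathcal B_k$,
$$
\log\frac{p_i(t)}{p_k(t)}=\frac m2(h_i-h_k)-\frac{\nu}2\{1+o(1)\}\Big\{(h_i-h_k)|z|^2+2\sqrt{1-h_k}\,z^\top\beta+|\beta|^2\Big\}+o(1). \tag{7}
$$
The absolute value of (7) is at most $C+C\nu|z^\top\beta|$.

Under $p_k$, the vector $z$ consists of $m$ coordinates of a uniform point on $S^{\nu-1}$. So $\nu z^\top\beta$ is sub-Gaussian with bounded parameter. Moreover, $\mathcal B_k^c$ has probability at most $e^{-m/8}$ (Dasgupta and Gupta, 2003). It follows that
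$$
\int_{\mathcal B_k}(p_k/p_i)^4p_i\le C,\qquad\int_{\mathcal B_k^c}p_k\le e^{-m/8}. \tag{8}
$$
Split $\bar p$ into $n^{-1}\sum_kp_k1_{\mathcal B_k}$ and a remainder of mass at most $e^{-m/8}$. Jensen's and Markov's inequalities then give
$$
\mathbb E[\hat w_i^4\mid\mathcal S]\le C,\qquad\int(\bar p-np_i)_+\le Cn^{-3}. \tag{9}
$$

**Step 3: proof of (i).** Apply (7) with $k=1$, $t=T_1$ and $i\ne1$. Here $\nu|z|^2=m+O_p(\sqrt m)$, so the terms in $h_i-h_1$ cancel up to $o_p(1)$.

Given the covariates, the vector $(\nu W^{-1}-I)(T_1-\hat T_1)$ is spherically symmetric and independent of the fitted values. Its length is $o_p(\sqrt m)$, so its inner product with $\hat T_1-\hat T_i$ is $o_p(1)$. Therefore
$$
\log\frac{p_i(T_1)}{p_1(T_1)}=\tfrac12|T_1-\hat T_1|^2-\tfrac12|T_1-\hat T_i|^2+o_p(1).
$$

Put $\varrho_i=f(T_1\mid X_i)/f(T_1\mid X_1)$ and $N_i=\sum_{l\ne1}h_{il}E_1^\top E_l$. We have $|\xi_i|^2=mh_i+o_p(1)$ and $\xi_i^\top\Theta(v_1-v_i)=o_p(1)$. Since $\sum_{i,l}h_{il}^2=d$, exchangeability gives $mh_{1i}=o_p(1)$ for $i\neq1$. Expanding the squares yields
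$$
\frac{p_i(T_1)}{p_1(T_1)}=e^{-N_1-mh_1/2}\,\varrho_i\,e^{N_i-mh_i/2}+o_p(1). \tag{10}
$$
The left side is uniformly integrable by (8). The main term on the right has bounded second moment on $\{|E_1|^2\le2m\}$. So (10) may be averaged over $i$.

Given the covariates and $E_1$, the vector $(N_i)$ is centered normal with covariances $G_{ik}=|E_1|^2(h_{ik}-h_{i1}h_{k1})$. These are bounded on $\{|E_1|^2\le2m\}$. They satisfy $G_{ii}=mh_i+o_p(1)$ and $n^{-2}\sum G_{ik}^2=O_p(1/d)$. The conditional variance of $n^{-1}\sum_i\varrho_ie^{N_i-G_{ii}/2}$ is thus at most
$$
C\Big(\frac1n\sum_i\varrho_i^2\Big)\Big(\frac1{n^2}\sum_{i,k}G_{ik}^2\Big)^{1/2}=o_p(1).
$$
Its conditional mean is $n^{-1}\sum_i\varrho_i=w(T_1,X_1)+o_p(1)$. Since $mh_1=\kappa(X_1)+o_p(1)$, part (i) follows with $Z=-N_1/\sqrt{G_{11}}$. If $G_{11}=0$, take any independent standard normal $Z$.

Together with (9), part (i) gives, for uniformly bounded functions $b$,
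$$
\mathbb E[\hat w_1^2\,b(T_1,X_1)]=\mathbb E[w^2e^\kappa b]+o(1). \tag{11}
$$

**Step 4: a variance inequality.** We claim that, for any square-integrable functions $b_i$, which may depend on $\mathcal S$,
$$
\operatorname{Var}\Big(\sum_ib_i(T_i)\Bigm|\mathcal S\Big)\le\{1+o(1)\}\sum_i\operatorname{Var}(b_i(T_i)\mid\mathcal S). \tag{12}
$$
By (6), $b_i(T_i)$ is a function of $Ou_i$. Expand it in spherical harmonics. By the Funk–Hecke formula, components of different degrees are uncorrelated. Two components of degree $r$ have covariance $P_r(u_i^\top u_k)$ times their inner product. Laplace's formula for the Gegenbauer polynomial is
$$
P_r(y)=\mathbb E\big(y+\mathrm i\sqrt{1-y^2}\,\zeta\big)^r,
$$
where $\zeta$ is one coordinate of a uniform point on $S^{\nu-2}$ (Müller, 1966). It suffices to bound the largest eigenvalue of $[P_r(u_i^\top u_k)]_{i,k}$ by $1+o(1)$, uniformly in $r\ge1$.

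The identity $\sum_{k\ne i}h_{ik}^2=h_i(1-h_i)$ gives $\sum_{k\ne i}(u_i^\top u_k)^2\le C/m$. There are three cases.

- For $r=1$, the matrix is the correlation matrix of $I-H$. Its norm is at most $(1-\max_i h_i)^{-1}$.
- For $r=2$, we have $P_2(y)=(\nu y^2-1)/(\nu-1)$. Dropping the negative semidefinite constant term and taking row sums gives the bound.
- For $r\ge3$, we have $|P_r(y)|\le\mathbb E(|y|+|\zeta|)^3\le4y^2+C\nu^{-3/2}$. The absolute row sums are at most $1+C/m+Cn^{-1/2}$.

This proves (12).

**Step 5: proof of (ii).** Put
$$
\bar F(t)=\frac1n\sum_kF(t,X_k),\qquad b_i(t)=\min\{n,\bar p(t)/p_i(t)\}F(t,X_i)-\bar F(t),
$$
so that $\mathcal E=n^{-1}\sum_ib_i(T_i)$. By (9), $\min\{np_i,\bar p\}$ is within $Cn^{-3}$ of $\bar p$ in $L^1$. Hence $\mathbb E[\mathcal E\mid\mathcal S]=O(n^{-3})$, and
$$
\frac1n\sum_i\mathbb E[b_i(T_i)^2\mid\mathcal S]=\frac1n\sum_i\mathbb E[\hat w_i^2F(T_i,X_i)^2\mid\mathcal S]-\int\bar F^2\bar p+O(n^{-3}).
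$$
By (11) and (12), $n\mathbb E\mathcal E^2\le\mathbb E[w^2e^\kappa F^2]+o(1)$. Adding the first term of (4) proves (ii).

**Step 6: proof of (iii).** The last bound now gives $\sqrt n\,\mathcal E\to_p0$.

For unit $i$, the normal variable in Step 3 is $\sum_{l\ne i}h_{il}E_i^\top E_l$. For units 1 and 2, remove the common term $h_{12}E_1^\top E_2=o_p(1)$. Given the covariates, $E_1$ and $E_2$, the two remaining sums are jointly normal with covariance $O_p(m^{-1/2})$. So the triples $(T_i,X_i,\hat w_i)$ are asymptotically pairwise independent.

Truncation, (9) and Chebyshev's inequality give $n^{-1}\sum_i\hat w_i^2(g^2\sigma^2)(T_i,X_i)=V_n+o_p(1)$. Also $n^{-2}\sum_i\hat w_i^4\to_p0$. Given all $(T_i,X_i)$, Chebyshev's inequality and (11) yield $\hat V-V_n\to_p0$, and Lyapunov's theorem applies to the first term of (4). ∎

### A.2. Proof of Theorem 2

Condition on covariates for which the Gram matrices of all folds are $I+o(1)$. The remaining event is negligible and can be ignored because $|\hat w_i|\le n$.

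Fix a fold $I$, and let $N$ be the number of training units outside it. Put
$$
\epsilon=\sqrt{d/n}\,\log n,\qquad\gamma=\sqrt d\,\epsilon\le n^{-1/3}\log n .
$$
Then $\gamma^4=o(1/n)$ and $\gamma^6=o(d/n^2)$.

**Step 1: one entry.** Suppress the index $j$. For training units, write $\eta_i=\eta_j(X_i)$ and $e_i=T_{ij}-A'(\eta_i)$. Let $b_i=l$ if unit $i$ is retained and $b_i=0$ otherwise. Define
$$
S=\frac1N\sum_ib_ie_iv_i,\qquad\Phi(u)=\frac1N\sum_i\{A'(\eta_i+v_i^\top u)-A'(\eta_i)\}v_i .
$$
Let $\tilde\Phi$ be the sum defining $\Phi$ with an extra factor $b_i-1$ in each term. The eigenvalues of $\mathcal I=\Phi'(0)$ are bounded away from zero and infinity. The error of the maximum likelihood estimator is the solution at $z=1$ of
$$
\Phi(u)+z\tilde\Phi(u)=zS .
$$

By the Hoeffding and matrix Bernstein inequalities, $|S|\le\epsilon$ and $\|\tilde\Phi'(0)\|\le\epsilon$ outside a negligible event. The function $A$ is analytic in a strip around the real line. For complex $|z|\le n^{1/8}$, consider the map
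$$
u\mapsto u-\mathcal I^{-1}\{\Phi(u)+z\tilde\Phi(u)-zS\}
$$
on the complex ball $|u|\le Cn^{1/8}\epsilon$. Its Lipschitz constant is $O(n^{1/4}\gamma)=o(1)$, and it maps the ball into itself. Its fixed point $u(z)$ is analytic, with $u(0)=0$ and $u(1)=\mathcal I^{-1}S+O(\sqrt d\,\epsilon^2)$.

For covariate values $x,x'$, abbreviate $v=v(x)$, $v'=v(x')$, $\eta=\eta_j(x)$ and $\eta'=\eta_j(x')$. The function
$$
z\mapsto R\big(t,\eta+v^\top u(z),\eta'+v'^\top u(z)\big)
$$
is bounded on $|z|\le n^{1/8}$. By Cauchy's estimate, its value at $z=1$ equals its Taylor polynomial of degree 15 up to $O(n^{-2})$.

The nonconstant part of this Taylor polynomial has degree at most 15 in the variables $b_i$ and $b_ie_i$. It vanishes when all $e_i=0$. Each monomial is therefore of the form $\prod_ib_i^{k_i}e_i^{r_i}$, with $r_i\le k_i$, $\sum k_i\le15$ and some $r_i\ge1$. Its expectation is
$$
\prod_{i:\,k_i\ge1}l^{k_i-1}\,\mathbb Ee_i^{r_i}.
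$$
Because $\mathbb Ee_i=0$, this is zero or a multiple of $l^a$ with $1\le a\le14$. The coefficients in Algorithm 2 sum to one and annihilate these powers. All quantities are polynomially bounded in $n$, so the negligible event does not affect the calculation.

Restore the index $j$, and let $h_j=\hat R_j/R(t_j,\eta,\eta')$. We have shown that
$$
\mathbb Eh_j=1+O(n^{-2}),\qquad h_j=1+\lambda_j+O(\gamma^2), \tag{13}
$$
where
$$
\lambda_j=\big[\{t_j-A'(\eta')\}v'-\{t_j-A'(\eta)\}v\big]^\top\zeta_j,\qquad\zeta_j=\mathcal I_j^{-1}\frac1N\sum_ie_{ij}v_i .
$$
The remainder $O(\gamma^2)$ holds in every fixed $L^r$, for the supremum over $(t_j,x,x')$. The vector $\zeta_j$ has covariance $\mathcal I_j^{-1}/N$.

**Step 2: moments of the weights.** For fixed $(t,x,x')$, the $h_j$ are independent, and $\mathbb Eh_j^4\le1+Cd/n$. So $\prod_jh_j$ and the untruncated weights have bounded fourth moments. Truncation changes each weight by $O(1/n)$ in $L^2$, and we ignore it from now on.

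For $i\in I$, put $\varrho_k=f(T_i\mid X_k)/f(T_i\mid X_i)$. Let $\lambda_j^k$ be $\lambda_j$ evaluated at $(T_{ij},X_i,X_k)$. By (13),
$$
\mathbb E[\hat w_i^2\mid T_i]=\frac1{n^2}\sum_{k,k'}\varrho_k\varrho_{k'}\exp\Big\{\sum_j\mathbb E[\lambda_j^k\lambda_j^{k'}\mid T_i]+o(1)\Big\}.
$$
The exponent is bounded. Since $n^{-1}\sum_k(v^\top\mathcal I_j^{-1}v_k)^2\le Cd$, its terms involving $v_k$ or $v_{k'}$ have root mean square $O(m\sqrt d/n)=o(1)$ over $(k,k')$.

The remaining term is $N^{-1}\sum_je_{ij}^2v_i^\top\mathcal I_j^{-1}v_i$, where $e_{ij}=T_{ij}-A'(\eta_j(X_i))$. By independence over $j$, we may replace $e_{ij}^2$ by $a_{ij}=A''(\eta_j(X_i))$. Assumption 3 gives $\sum_j(a_{kj}-a_{ij})^2\le C$ for all $k$. If $M_N$ is the training Gram matrix, the resolvent identity and the Cauchy–Schwarz inequality give
$$
\sum_j\big|v_i^\top(a_{ij}\mathcal I_j^{-1}-M_N^{-1})v_i\big|\le C|v_i|\sum_j\Big\{\frac1N\sum_{k\notin I}(a_{kj}-a_{ij})^2(v_k^\top M_N^{-1}v_i)^2\Big\}^{1/2}\le Cd\sqrt m .
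$$
So the remaining term is $(n/N)\kappa(X_i)+o_p(1)$. Also $n^{-1}\sum_k\varrho_k=w(T_i,X_i)+o_p(1)$. Hence $n$ times the second moment of the first term of (4) is $\mathbb E[g^2w^2\sigma^2e^{\kappa J/(J-1)}]+o(1)$.

**Step 3: reduction to the training variance.** It remains to show that $\mathbb E\mathcal E^2\le C_J/n$ when $\|F\|_\infty=1$.

Let $\mathbb M$ denote averaging over uniform $i\in I$, uniform $k\le n$ and $t\sim f(\cdot\mid X_k)$. Given the training data, the terms $\hat w_iF(T_i,X_i)$, $i\in I$, are independent. Their average has conditional mean
$$
\Psi=\mathbb M\Big[F(t,X_i)\prod_jh_j(t_j,X_i,X_k)\Big].
$$
By (13), $\mathbb E\Psi=\mathbb MF+O(1/n)$. The corresponding part of the double sum in (4), after normalization, is within $O(n^{-1/2})$ of $\mathbb MF$ in $L^2$. It therefore suffices to prove that $\operatorname{Var}\Psi\le C/n$.

**Step 4: two bounds for one entry.** We use Bessel's inequality in the form $|\mathbb M[bv_i]|^2+|\mathbb M[bv_k]|^2\le C\,\mathbb Mb^2$. With (13), it gives, for any fixed function $b(i,k,t_j)$,
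$$
\operatorname{Var}\mathbb M[bh_j]\le Cn^{-1}\mathbb Mb^2. \tag{14}
$$
If $b$ does not depend on $t_j$, then, with $\Delta_j=\eta_j(X_k)-\eta_j(X_i)$,
$$
\operatorname{Var}\mathbb M[bh_j]\le C\,\mathbb M\big[b^2(\Delta_j^2/n+d/n^2)\big]. \tag{15}
$$

To prove (15), fix a retention and write $\hat\eta=\eta+y$ and $\hat\eta'=\eta'+y'$. Integrating out $t_j$ replaces $R(t_j,\hat\eta,\hat\eta')/R(t_j,\eta,\eta')$ by
$$
\exp\{A(\hat\eta'-y)-A(\hat\eta')-A(\hat\eta-y)+A(\hat\eta)\}.
$$
This equals one when $y=0$ or $\hat\eta'=\hat\eta$. It is thus one plus $y(\Delta_j+y'-y)$ times a smooth function. Put $y_0=v_i^\top\mathcal I_j^{-1}S$ and $y_0'=v_k^\top\mathcal I_j^{-1}S$. For a bounded nonrandom $\omega=\omega(i,k)$, the expression equals
$$
1+\omega\Delta_jy_0+\omega y_0(y_0'-y_0)+O(|\Delta_j|\gamma^2+\gamma^3).
$$

Now apply $\mathbb M[b\,\cdot\,]$. The linear term has variance at most $C\,\mathbb M[b^2\Delta_j^2]/n$. The quadratic term becomes $S^\top QS$, where Bessel's inequality gives $\|Q\|_F^2\le Cd\,\mathbb Mb^2$. Since $S$ has independent centered summands and $d^2\le n$, its variance is at most $C\|Q\|_F^2/n^2$. The remainder is covered by $\gamma^4=o(1/n)$ and $\gamma^6=o(d/n^2)$. Averaging over retentions and combining the 15 values of $l$ proves (15).

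**Step 5: summing over entries.** Write $\Psi=\mathbb M[\beta_jh_j]$, where $\beta_j=\mathbb M[F\prod_{l\ne j}h_l\mid i,k,t_j]$. This function does not involve the training data for entry $j$. Split it as $\beta_j=\bar\beta_j+\beta_j^\circ$, with $\bar\beta_j=\mathbb M[\beta_j\mid i,k]$. By Step 2, $\mathbb E\bar\beta_j^2\le C$ for each $(i,k)$.

Outside a negligible event, all $h_j$ lie in $[1/2,2]$. Given $(i,k)$, the measure $\prod_jh_j\,f(\cdot\mid X_k)$ is then a multiple $Z$ of a product probability $\tilde{\mathbb P}$. The function $\beta_j$ is $\tilde{\mathbb E}[F\mid t_j]$ times a constant of size at most $2Z$. Under $\tilde{\mathbb P}$, the variances of the functions $\tilde{\mathbb E}[F\mid t_j]$ sum to at most one. Each marginal of $\tilde{\mathbb P}$ is within a factor 4 of the original marginal. Hence $\sum_j\mathbb M[(\beta_j^\circ)^2\mid i,k]\le CZ^2$.

The moment bounds of Step 2 control both $\mathbb EZ^2$ and the negligible event. So $\sum_j\mathbb E\,\mathbb M(\beta_j^\circ)^2\le C$. The Efron–Stein inequality over the $m$ independent entries, with (14) and (15), now gives
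$$
\operatorname{Var}\Psi\le\frac Cn+\frac Cn\,\mathbb M\sum_j\Delta_j^2+\frac{Cmd}{n^2}\le\frac Cn.\qquad∎
$$

### A.3. Proof of Theorem 3

For the lower bound, we perturb the treatment law and the outcome law along a common random direction. Mixtures of this kind were used by Robins et al. (2009) to bound rates. To obtain the exact constant, we make the outcome perturbation an exponential function of the hidden treatment index. Steps 1–5 prove the lower bound, and Step 6 proves the upper bound.

Fix a small $\tau>0$ and large constants $B$ and $S$. Constants below may depend on them. Put
$$
\rho=\frac{\tau}{1+\tau},\qquad V_\tau=\mathbb E[g^2w^2\sigma^2e^{(1+\tau)\kappa}]\ge V_n .
$$
Fix a covariate value $x_0$ and let $a_j=A''(\eta_j(x_0))$. These numbers are bounded away from zero, and
$$
\frac1m\sum_j|A''(\eta_j(x))-a_j|\le Cm^{-1/2}\quad\text{for all }x. \tag{16}
$$

Let $D$ have independent rows $D_j\sim N(0,\tau I/(na_j))$. Define
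$$
r_j(t,x)=t_j-A'(\eta_j(x)),\qquad U_D(t,x)=\sum_jr_j(t,x)D_j^\top v(x),
$$
$$
\varphi_x(u)=B\wedge\exp\Big\{-\frac{u-\tau\kappa(x)}\rho-\frac{\tau\kappa(x)}{2\rho^2}\Big\},\qquad\phi_D(t,x)=g(t)\{w(t,x)\wedge B\}\,\varphi_x(U_D(t,x)).
$$
The function $\varphi_x$ is bounded and $(B/\rho)$-Lipschitz.

For $|s|\le S$, let $P_{s,D}$ have covariate law $P_X$ and treatment parameter $\Theta+D$. Let its outcome law have density $1+sn^{-1/2}\phi_D\,(y-\mu)$ relative to that of $P$. Its target is
$$
\psi_n^0+sn^{-1/2}\Gamma_n,\qquad\Gamma_n=\frac1{n^2}\sum_{i,k}(g\sigma^2\phi_D)(T_k,X_i).
$$
Here $\psi_n^0$ is computed with the regression $\mu$ of $P$, so it is a known function of the data.

**Step 1: the likelihood ratio of one unit.** Let $(T,X)\sim P$ be independent of $D$. Given $(T,X)$, the index $U_D(T,X)$ is centered normal. By (16), its variance is
$$
\varsigma^2=\frac{\tau|v(X)|^2}n\sum_j\frac{r_j(T,X)^2}{a_j}=\tau\kappa(X)+o_p(1).
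$$
We have $\mathbb E\sum_j|D_j^\top v(X)|^3=O(m^{-1/2})$. A Taylor expansion of $A$ therefore gives
$$
\ell_D(T,X):=\frac{f_{\Theta+D}(T\mid X)}{f_\Theta(T\mid X)}=\exp\{U_D-\varsigma^2/2\}+o_p(1). \tag{17}
$$
Both $\ell_D$ and the exponential have mean one, and the latter is uniformly integrable. By Scheffé's argument, (17) holds in $L^1$. The same argument applies to the product of the ratios for two units.

Two facts follow for the mixture over $D$. The law of $(T_1,X_1)$ is within $o(1)$ of its law under $P$ in total variation. Also, the conditional law of $U_D(T_1,X_1)$ given $(T_1,X_1)$ is within $o_p(1)$ of $N(\varsigma^2,\varsigma^2)$.

**Step 2: the slope of the target.** With data drawn from $P$ independently of $D$, the second moment of $\Gamma_n$ under the mixture is
$$
\mathbb E\big[(g\sigma^2\phi_D)(T_2,X_1)\,(g\sigma^2\phi_D)(T_4,X_3)\,\ell_D(T_2,X_2)\,\ell_D(T_4,X_4)\big]+O(1/n).
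$$
Given the data, the four indices $U_D$ in this expression are jointly centered normal. Their variances are $\tau\kappa(X_i)+o_p(1)$, $i=1,\dots,4$. They involve four distinct covariate vectors, and $v_i^\top v_k=O_p(\sqrt d)$ for $i\ne k$. So their covariances are $O_p(m\sqrt d/n)=o_p(1)$.

By (17), this second moment is $\bar\Gamma^2+o(1)$, where, with $Z$ an independent standard normal variable,
$$
\bar\Gamma=\mathbb E_P\big[g^2\sigma^2w\,(w\wedge B)\,\varphi_X\big(\sqrt{\tau\kappa(X)}\,Z\big)\big].
$$
The first moment is $\bar\Gamma+o(1)$ by the same calculation. Hence $\Gamma_n-\bar\Gamma\to0$ in $L^2$.

Without truncation, the mean of $\varphi_x(\sqrt{\tau\kappa}\,Z)$ is $e^{\tau\kappa/\rho}=e^{(1+\tau)\kappa}$. Since $\kappa$ and the moments of $w$ are bounded,
$$
\bar\Gamma\ge V_\tau-\epsilon_B,\qquad\text{where }\epsilon_B\to0\text{ as }B\to\infty,\text{ uniformly in }n. \tag{18}
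$$

**Step 3: the visible part of the perturbation.** From now on we work under the mixture. Let $\mathcal D=(T_i,X_i)_{i\le n}$, $\phi_i=\phi_D(T_i,X_i)$ and $\bar\phi_i=\mathbb E[\phi_i\mid\mathcal D]$. We claim that
$$
\mathbb E[\sigma^2(T_1,X_1)\bar\phi_1^2]\le V_\tau+o(1). \tag{19}
$$

Given $\mathcal D$, the rows of $D$ are independent. The negative log density of $D_j$ has Hessian
$$
\mathcal H_j=\frac{na_j}\tau I+\sum_iA''\big(\eta_j(X_i)+D_j^\top v_i\big)v_iv_i^\top .
$$
For a unit vector $e$, integration by parts and the Cauchy–Schwarz inequality give
$$
\operatorname{Var}(e^\top D_j\mid\mathcal D)\ge1/\mathbb E[e^\top\mathcal H_je\mid\mathcal D].
$$
Take $e$ parallel to $v_1$, and write the denominator as $na_j(1/\rho+\epsilon_j)$. We have $e^\top\hat Me=1+o_p(1)$, and $\mathbb E|D_j^\top v_i|\le Cm^{-1/2}$ given the covariates. Together with (16), these give $m^{-1}\sum_j|\epsilon_j|\to_p0$. Writing $U=U_D(T_1,X_1)$ and $\kappa=\kappa(X_1)$, we obtain
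$$
\operatorname{Var}(U\mid\mathcal D)\ge\frac{|v_1|^2}n\sum_j\frac{r_j(T_1,X_1)^2}{a_j(1/\rho+\epsilon_j)}\ge\rho\kappa-o_p(1). \tag{20}
$$

Let $D'$ be a second independent posterior draw, and let $U'=U_{D'}(T_1,X_1)$. Let $\mathcal F$ consist of all covariates and $T_1$. Given $\mathcal F$, the pairs $(D_j,D_j')$ are independent over $j$. Thus $(U,U')$ is a sum of independent terms whose third absolute moments total $O_p(m^{-1/2})$. By Lyapunov's theorem, its conditional law is within $o_p(1)$, in the bounded Lipschitz metric, of the normal law with the same mean and covariance.

Step 1 identifies the marginals, so both means and both variances are $\tau\kappa+o_p(1)$. By (20),
$$
\operatorname{Cov}(U,U'\mid\mathcal F)=\operatorname{Var}(U\mid\mathcal F)-\mathbb E[\operatorname{Var}(U\mid\mathcal D)\mid\mathcal F]\le(\tau-\rho)\kappa+o_p(1)=\rho\tau\kappa+o_p(1).
$$
Pass to the normal approximation and then remove the truncation in $\varphi$. This gives
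$$
\mathbb E[\varphi_{X_1}(U)\varphi_{X_1}(U')\mid\mathcal F]\le e^{\rho\tau\kappa/\rho^2}+o_p(1)=e^{(1+\tau)\kappa}+o_p(1).
$$
Now $\bar\phi_1^2$ is the posterior mean of $(\phi_D\phi_{D'})(T_1,X_1)$. Bounded convergence and Step 1 therefore prove (19).

**Step 4: the hidden part carries no information.** Let $\mathsf C$ be the covariance matrix of $(\phi_i)_{i\le n}$ given $\mathcal D$. A density whose negative logarithm has Hessian at least $\lambda I$ satisfies $\operatorname{Var}h\le\lambda^{-1}\mathbb E|\nabla h|^2$ (Brascamp and Lieb, 1976). For the posterior, $\lambda\ge n/C$.

The gradient of $\phi_i$ in $D$ is a bounded multiple of $r^{(i)}v_i^\top$, where $r^{(i)}=r(T_i,X_i)$. Moreover,
$$
\Big\|\sum_i\beta_ir^{(i)}v_i^\top\Big\|_F^2\le n\|\hat M\|\sum_i\beta_i^2|r^{(i)}|^2 .
$$
Hence $\|\mathsf C\|\le C\|\hat M\|\max_i|r^{(i)}|^2=O_p(m)$. Since $\operatorname{tr}\mathsf C\le nB^4$, we get $\operatorname{tr}\mathsf C^2=O_p(mn)=o_p(n^2)$.

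Write $\varepsilon_i=Y_i-\mu(T_i,X_i)$, and let $\mathbb P_s$ be the law of the data under the mixture. Define $\tilde{\mathbb P}_s$ to have the same law of $\mathcal D$, with conditional outcome density $\prod_i(1+sn^{-1/2}\bar\phi_i\varepsilon_i)$ relative to $P$. Treating $\bar\phi_i$ as fixed, put
$$
\omega_i=\mathbb E_P\big[\varepsilon_i^2/(1+sn^{-1/2}\bar\phi_i\varepsilon_i)\bigm| T_i,X_i\big]=\sigma^2(T_i,X_i)\{1+o(1)\}.
$$
With $\phi_i'=\phi_{D'}(T_i,X_i)$, direct integration shows that, given $\mathcal D$,
$$
1+\chi^2(\mathbb P_s\,\|\,\tilde{\mathbb P}_s)=\mathbb E\Big[\prod_i\Big\{1+\frac{s^2}n\omega_i(\phi_i-\bar\phi_i)(\phi_i'-\bar\phi_i)\Big\}\Bigm|\mathcal D\Big]\le\mathbb E[e^\Omega\mid\mathcal D],
$$
where $\Omega=s^2n^{-1}\sum_i\omega_i(\phi_i-\bar\phi_i)(\phi_i'-\bar\phi_i)$.

The variable $\Omega$ is bounded and has conditional mean zero. Its conditional second moment is at most $Cn^{-2}\operatorname{tr}\mathsf C^2=o_p(1)$. So the total variation distance between $\mathbb P_s$ and $\tilde{\mathbb P}_s$ tends to zero, uniformly in $|s|\le S$. By (19), the family $\tilde{\mathbb P}_s$ has Fisher information
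$$
\mathbb E[\omega_1\bar\phi_1^2]\le V_\tau+o(1).
$$

**Step 5: the lower bound.** Take $\tau$ to be a sufficiently small multiple of $\delta^2$. Then $\mathbb P(|Dv(x)|>\delta)\le e^{-m/8}$ for each $x$. By Markov's inequality, the set $\{x:|Dv(x)|\le\delta\}$ has $P_X$-probability at least $1-n^{-2}$, except for a negligible set of $D$. Conditioning $P_{s,D}$ on this set gives a member of $\mathcal N_\delta(P)$ for large $n$. It changes the law of the sample by at most $1/n$ in total variation and leaves the formula for the target unchanged.

Give $s$ the prior density $S^{-1}\cos^2\{\pi s/(2S)\}$ on $[-S,S]$. For any estimator $\check\psi$, let $\check s$ be $\sqrt n(\check\psi-\psi_n^0)$ truncated at $\pm SB^2$. Since $|s\Gamma_n|\le SB^2$, truncation does not increase the loss, and it makes the loss bounded. By Steps 2 and 4, the maximal normalized risk is at least
$$
\tilde{\mathbb E}(\check s-s\bar\Gamma)^2-o(1).
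$$

For this prior and Fisher information at most $\mathcal J$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $s$ below by $1/(\mathcal J+\pi^2/S^2)$. Using (18) and $x^2/y\ge2x-y$, we obtain
$$
\mathcal R_n(\delta)\ge\frac{\bar\Gamma^2}{V_\tau+\pi^2/S^2}-o(1)\ge V_n-2\epsilon_B-\frac{\pi^2}{S^2}-o(1).
$$
Letting $B,S\to\infty$ proves the first assertion.

**Step 6: the upper bound.** Every $P'\in\mathcal N_\delta(P)$ satisfies Assumption 3 with a larger fixed $L$, and $\|\mu_{P'}-\mu\|_\infty\le\delta$. We apply Theorem 1(ii) or Theorem 2 with $\tilde\mu=\mu$. It remains to compare their bounds at $P'$ and at $P$.

For bounded $b$ and independent covariates $X,X',X''$,
$$
\mathbb E[w^2b]=\mathbb E\int b(t,X)\,\frac{f(t\mid X')f(t\mid X'')}{f(t\mid X)} .
$$
Write $\eta,\eta',\eta''$ for the three natural parameters. The integrating measure is a multiple of the product law with parameter $\eta'+\eta''-\eta$. The logarithm of its mass is
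$$
\sum_j(\eta_j'-\eta_j)(\eta_j''-\eta_j)\int_0^1\!\!\int_0^1A''\big(\eta_j+y(\eta_j'-\eta_j)+z(\eta_j''-\eta_j)\big)\,dy\,dz .
$$
This is bounded, and it changes by $O(\delta)$ when each parameter moves by at most $\delta$. By Pinsker's inequality, the product law also changes by $O(\delta)$ in total variation.

The change of covariate law alters $\kappa$ and the outer expectation by $o(1)$. In addition, $\mathbb E_{P'}[(Y-\mu)^2\mid T,X]\le(1+\delta)\sigma^2$. Therefore
$$
\mathcal R_n(\delta)\le\begin{cases}V_n+C\delta+o(1)&\text{under (N)},\\ V_n+C/J+C_J\delta+o(1)&\text{under (E)}.\end{cases}
$$
Let $\delta\downarrow0$ and then $J\to\infty$. ∎

### A.4. Proof of Corollary 1

Let $g^2\sigma^2\ge c_0>0$. Since $\mathbb E[w^2\mid X]\ge1$ and $\mathbb E\kappa=K/n$, Jensen's inequality gives
$$
c_0(e^{K/n}-1)\le V_n-V_n^0\le V_n^0(e^{LK/n}-1).
$$
This proves (i).

For (ii), fix $\kappa_0>0$ and perturb only the first $m_0=\lfloor\kappa_0n/d\rfloor$ rows of $\Theta$ in Appendix A.3. For large $n$ we have $m_0\le m$, and $(m_0,d)$ satisfies Assumption 4 with a constant depending on $\kappa_0$. The other entries enter the proof only through $g$, $w$ and the outcome law, and the moment bounds on $w$ do not depend on $m$. Steps 1–5 therefore apply with $m_0$ in place of $m$. They give $\liminf_n\mathcal R_n(\delta)\ge c_0e^{\kappa_0}$, and $\kappa_0$ is arbitrary. ∎

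## Appendix References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 60–65.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Müller, C. (1966). *Spherical Harmonics*. Springer.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.
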